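# Complexity Analysis of Blurring Mean Shift with Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blurring mean shift (BMS) clusters data by repeatedly replacing each point with a kernel-weighted average of all the points. With the Epanechnikov kernel it stops after polynomially many iterations. With smooth kernels it is known to converge, and Yamasaki and Tanaka conjectured that for generic data its limit is stable, which would make the convergence cubic. We show that smooth kernels can be far less tractable than this suggests. For the biweight kernel, deciding whether two data points end in the same cluster is PSPACE-hard. Hence, unless P = PSPACE, no polynomial-time acceleration of BMS always returns the same clusters. We also disprove the conjecture for the class of smooth kernels considered by its authors: for one such kernel, an open set of data converges to unstable limits at only a linear rate. Finally, computing the limit of Gaussian mean shift from a given initial estimate is PSPACE-hard.

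## 1 Introduction

The blurring mean shift (BMS) algorithm [1], [2] starts from data $y_{1,i}=x_i\in\mathbb R^d$, $i\in[n]:=\{1,\dots,n\}$, and iterates
$$
y_{t+1,i}=\frac{\sum_{j=1}^nG\big((y_{t,i}-y_{t,j})/h\big)\,y_{t,j}}{\sum_{j=1}^nG\big((y_{t,i}-y_{t,j})/h\big)} \tag{1}
$$
with a weight function $G$ and a bandwidth $h>0$. Points with a common limit form a cluster. The mean shift (MS) algorithm [2], [3] applies the same average to a single estimate and keeps the data fixed.

Yamasaki and Tanaka [4] proved that BMS converges for a large class of kernels. For smooth kernels they showed that the convergence is cubic whenever the limit is stable. These asymptotic statements leave two questions. How much computation does it take to determine the clusters? And is the stable case really the generic one, as conjectured in [4]?

Our main contribution answers the first question for the biweight kernel: the task is PSPACE-hard (Theorem 1). For the Epanechnikov kernel, whose square is the biweight kernel up to normalization, the task takes polynomial time. We answer the second question in the negative for a kernel that satisfies all the smoothness assumptions of [4] (Theorem 2). The construction behind Theorem 1 also gives PSPACE-hardness for Gaussian MS (Theorem 3).

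Section 2 fixes the terminology, and Section 3 reviews earlier work. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Preparation

### 2.1 Basic Assumptions on Kernel

We take $h=1$ and write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The kernel $K$ and the weight function are related by $\nabla K(u)=-uG(u)$. The following collects Assumptions 1–4 of [4].

**Assumption 1.** The kernel $K(u)=k(\|u\|^2/2)$ is bounded, continuous, non-negative and normalized. Its profile $k$ is convex and non-increasing, with a bounded Lipschitz derivative near $0$. Moreover, $K$ is subanalytic and has a Lipschitz gradient.

The *biweight kernel*, with $G(u)\propto(1-\|u\|^2)^+$, and the *Gaussian kernel* satisfy Assumption 1. The *Epanechnikov kernel*, with $G(u)\propto\mathbb 1(\|u\|\le1)$, does not, because it is not differentiable.

### 2.2 BMS Graph and Clustering Problem

**Definition 1** ([4]). The *BMS graph* of a configuration $(y_1,\dots,y_n)$ joins $i\ne j$ when $G(y_i-y_j)\neq0$. The configuration is *stable* if all nearby configurations have the same graph.

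If $G$ is positive exactly on the open unit ball, a configuration is unstable precisely when two of its points are at distance $1$.

**Definition 2.** For a fixed kernel, SAME-CLUSTER is the following problem. Given $n$, $d$ and rational points $x_1,\dots,x_n\in\mathbb R^d$, written in binary and not necessarily distinct, decide whether $\lim_ty_{t,1}=\lim_ty_{t,2}$.

## 3 Review of Previous Work

### 3.1 Convergence Guarantees and Rates

Cheng [2, Theorem 3] proved that all points converge to a common limit if the initial BMS graph is complete. Carreira-Perpiñán [5] found cubic convergence for a Gaussian population.

Under Assumption 1, [4] proves that BMS always converges, and that it converges cubically if the limit is stable. Section 4.4 of [4] conjectures that a generic initial configuration has a stable limit. The conjecture resembles the avoidance of saddle points by gradient methods [6], which is known to fail without enough smoothness [7].

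For Gaussian MS, the kernel density estimate does not decrease along the iterates, and the iterates converge to one of its critical points [8].

### 3.2 Iteration Bounds for the Epanechnikov Kernel

With this kernel, BMS is the Hegselmann–Krause model. Bhattacharyya et al. [9] bounded its running time polynomially, and Martinsson [10] proved that it stops after $O(n^4)$ iterations in every dimension. Ye and Goel [11] showed that $\Omega(n^3)$ iterations can be needed. An iteration multiplies the common denominator of the coordinates by at most $n!$. Thus SAME-CLUSTER is in P for this kernel.

### 3.3 Hardness of Other Ascent Methods

The closest precedent for Theorem 1 is the PSPACE-completeness of the $k$-means method [12]. Related results concern discrete local search [13], stationary points of quadratic programs [14], and continuous Hopfield networks, which can simulate a computation with the help of an exponential clock [15].

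Our Proposition 1 is a variant of such results that does not depend on the ascent rule. Its proof borrows time stamps from asynchronous cellular automata [16] and a quadratic penalty in the style of Motzkin and Straus [17]. It also uses the observation of [18] that allowing a deterministic computation to run backwards does not change its answer.

## 4 Complexity Analysis

### 4.1 A Hard Quadratic Function

For a symmetric $m\times m$ matrix $Q$, let
$$
q(\xi)=\sum_{a=1}^m\xi_a-\tfrac12\xi^\top Q\xi,\qquad \xi\ge0 .
$$
We call $\xi$ *$\eta$-stationary* if $\partial_aq(\xi)\le\eta$ and $\xi_a\partial_aq(\xi)\ge-\eta$ for all $a$.

**Proposition 1.** *Fix a language in PSPACE. From an input word one can compute, in polynomial time,*

- *an integer $m$ larger than any prescribed constant;*
- *a rational symmetric $m\times m$ matrix $Q$ with unit diagonal and entries in $[-1,1]$;*
- *a point $\xi^\circ\in\{0,1\}^m$, and disjoint sets $I_\top,I_\bot\subset[m]$ on which $\xi^\circ$ vanishes,*

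*with the following properties. Put $\eta=2^{-40m}$ and $A_e(\xi)=\sum_{a\in I_e}\xi_a-\frac12$. Let $(w,\bar w)=(\top,\bot)$ if the word is in the language, and $(w,\bar w)=(\bot,\top)$ otherwise. Let $\mathcal K$ be the connected component of $\xi^\circ$ in $\{\xi\ge0\mid q(\xi)\ge q(\xi^\circ)-\eta\}$. Then*

- **(a1)** $\mathcal K\subset[0,2)^m$;
- **(a2)** $A_{\bar w}\le-\frac14$ *on* $\mathcal K$;
- **(a3)** $A_w\ge\frac14$ *at every $\eta$-stationary point of* $\mathcal K$.

Consequently, any method that climbs $q$ from $\xi^\circ$ in small steps, until it is nearly stationary, decides the language.

### 4.2 Hardness for the Biweight Kernel

**Theorem 1.** *SAME-CLUSTER for the biweight kernel is PSPACE-hard under polynomial-time many-one reductions. In the instances produced, the two limits either coincide or are more than $1$ apart. These instances have bit length polynomial in $n$, and every point stays within $1/10$ of its initial position for $2^{\Omega(n)}$ iterations.*

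In particular, it is PSPACE-hard to locate the limit points even to within a fifth of the bandwidth.

The obstacle to such a result is that BMS has no fixed data in which to store a machine. Every interaction is attractive and moves the points that take part in it. We store the machine in the *angles* between points at distance $1$ from a common hub. Once these points overlap the hub's window, the overlaps grow geometrically, while their *ratios* perform gradient ascent on $q$.

The geometry survives for exponentially many steps only if the first overlap is doubly exponentially small. Such a number cannot be written in the input, so we generate it by the cubic convergence of a four-point cluster.

### 4.3 Unstable Limits on an Open Set

**Theorem 2.** *For every $d\ge1$ there are a truncated kernel satisfying Assumption 1 and a non-empty open set of three-point configurations in $\mathbb R^d$ with the following property. From each of these configurations, BMS converges to a limit $\bar y$ that consists of two clusters at distance exactly $1$. This limit is unstable, and*
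$$
\|y_t-\bar y\|=\Theta(\lambda^t),\qquad\lambda=2-\sqrt{7/2}.
$$

Thus neither stability of the limit nor cubic convergence is generic under Assumption 1, in the sense of measure or of category.

### 4.4 Hardness for Gaussian Mean Shift

**Theorem 3.** *Given rational data, a rational initial estimate and an integer $k$ in unary, it is PSPACE-hard to compute the limit of Gaussian MS to within $2^{-k}$.*

The initial estimate in our reduction is not a data point.

## 5 Proof of Theoretical Results

### 5.1 Proof of Proposition 1

**Step 1: an automaton.** Take a one-tape machine that decides the language in polynomial space, and write its configuration on a ring of $N\ge2$ symbols. One step of the machine is a rule on three consecutive symbols. This is two steps of a two-symbol rule $\phi:\Sigma^2\to\Sigma$: first pair up neighbors, and then apply the rule to two overlapping pairs.

Let a halting head turn into the special symbol $\top$ or $\bot$, according to the answer, and add a third special symbol $*$. If one argument of $\phi$ is special, then $\phi$ returns it, except that two different special symbols give $*$.

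Define $\pi(i,T)$ for $i\in\mathbb Z_{2N}$ and $T\ge0$ with $T\equiv i\pmod2$ as follows. Row $0$ is the initial configuration, and
$$
\pi(i,T+1)=\phi\big(\pi(i-1,T),\pi(i+1,T)\big). \tag{2}
$$
We may assume that rows $0,1,2$ contain no special symbol. For a polynomially bounded $J$, we have $\pi(i,T)=w$ whenever $T\ge2^J$.

**Step 2: a constraint system.** The variables are *counters* $p_0,\dots,p_J$ and *cells* $i\in\mathbb Z_{2N}$.

- A value of a counter is a *stamp* $\tau\in\mathbb Z_8$. The counter $p_J$ has only the value $0$.
- A value of cell $i$ consists of a stamp $\tau\in\mathbb Z_8$ with $\tau\equiv i\pmod 2$, a left entry in $\Sigma$, and a right entry in $\Sigma$. Its *output* is $\phi$ applied to the two entries.

The parent of $p_j$, $j<J$, is $p_{j+1}$, and the parent of each cell is $p_0$. The *digit* of $p_j$ is $\tau(p_j)-2\tau(p_{j+1})$, and the digit of cell $i$ is $\tau(i)-\tau(p_0)$, both modulo $8$. We impose two kinds of constraints, each on a pair of variables.

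1. Every digit lies in $\{0,1,2\}$.
2. If $i,i'$ are adjacent cells with $\tau(i)=\tau(i')+1$, then the entry of $i$ facing $i'$ equals the output of $i'$.

Two values *conflict* if together they violate a constraint. A *solution* assigns a value to each variable without conflicts.

In a solution, define integer *times* by $T(p_J)=0$, $T(p_j)=2T(p_{j+1})+\mathrm{digit}(p_j)$ and $T(i)=T(p_0)+\mathrm{digit}(i)$. Times agree with stamps modulo $8$. By parity, every second cell has digit $1$, and the other cells have digit $0$ or $2$.

Suppose that two solutions differ in one variable. After exchanging them if necessary, one of the following holds.

- **(b1)** The variable is a counter $p_j$, and its digit increases by $1$. If $j\ge1$, the digit of $p_{j-1}$ drops from $2$ to $0$. If $j=0$, every cell digit drops by $1$. (An increase by $2$ would lower a digit by $4$, or turn a digit $1$ into $-1$.)
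- **(b2)** The variable is a cell, its digit goes from $0$ to $2$, and its new entries are the outputs of its neighbors.
- **(b3)** The variable is a cell, and its stamp is unchanged. Then its output is unchanged too. Indeed, a later neighbor fixes the output, and two earlier neighbors fix both entries.

In no case does the time of another variable change.

We call (b1) and (b2) *advances*, and we call a variable *enabled* if it can advance. A cell is enabled exactly when its digit is $0$. A counter $p_j$, $j<J$, is enabled exactly when its digit is at most $1$ and the drops in (b1) are possible. It follows that
$$
\text{two variables that share a constraint are never both enabled.} \tag{3}
$$
If nothing is enabled, then no cell has digit $0$, and the digits of $p_0,p_1,\dots,p_{J-1}$ are successively forced to be $2$. Each cell then has its largest possible time, which we denote by $T^*(i)$. Note that $T^*(i)\ge2^J$.

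A solution $\sigma$ determines a diagram $\pi_\sigma(i,T)$ for $T\ge T(i)$: place the outputs at the times $T(i)$ and continue by (2). By (b1)–(b3), changing one variable leaves this diagram unchanged for $T\ge T^*(i)$.

Let $\sigma^\circ$ be the solution with all counters at $0$, odd cells at time $1$, even cells at time $2$, and entries read from $\pi$. Let $\mathcal S$ be the set of solutions connected to $\sigma^\circ$ by one-variable changes. For $\sigma\in\mathcal S$ and $T\ge T^*(i)$, we get $\pi_\sigma(i,T)=w$. This has two consequences for $\sigma\in\mathcal S$.

- **(c1)** If nothing is enabled in $\sigma$, then every output is $w$.
- **(c2)** No output of $\sigma$ is $\bar w$.

For (c2), note that $\pi_\sigma(i,T)\in\{\bar w,*\}$ implies $\pi_\sigma(i+1,T+1)\in\{\bar w,*\}$, by (2) or by the second constraint.

**Step 3: the quadratic function.** Let $[m]$ index all values of all variables. We can make $m$ large by increasing $N$.

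For a value $a$ of a variable and a compatible value $b$ of its parent, define $\omega_{ab}=\omega_{ba}$ to be the resulting digit, multiplied by $1$ for a cell and by $3^{j+1}N$ for $p_j$. All other $\omega_{ab}$ are $0$. An advance increases the total weight of a solution by at least $1$.

Put $R=2^m$ and $\delta=R^{-10}$. Then $\eta=\delta^4$ and $m\max\omega_{ab}\le R$. Let $Q_{ab}=1$ if $a,b$ belong to the same variable or conflict, and let $Q_{ab}=-\delta\omega_{ab}$ otherwise. Let $\xi^\circ$ be the indicator vector of $\sigma^\circ$, and let $I_e$ consist of the values of cell $1$ with output $e$.

Write $M_v$ for the sum of $\xi_a$ over the values of a variable $v$. Then
$$
q(\xi)=\text{const}-\Big[\tfrac12\sum_v(M_v-1)^2+\sum_{\{a,b\}\text{ conflict}}\xi_a\xi_b\Big]+\delta\sum_{\{a,b\}}\omega_{ab}\xi_a\xi_b .
$$
On $\mathcal K\cap[0,2]^m$ the bracket is at most $3R^{-8}$, so $|M_v-1|\le3R^{-4}$. Since $\mathcal K$ is connected, this proves (a1).

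At a point $\xi\in\mathcal K$, call $a$ *major* if $\xi_a>1/(4m)$. Every variable has a major value, and no two major values conflict. So all selections of major values are solutions, and they are connected to one another by one-variable changes. A major value remains major near $\xi$. By connectedness of $\mathcal K$, all these selections therefore lie in $\mathcal S$. By (c2), no element of $I_{\bar w}$ is major, which proves (a2).

**Step 4: stationary points.** Let $\xi\in\mathcal K$ be $\eta$-stationary. For a value $a$ of $v$,
$$
\partial_aq=1-M_v-C_a+\delta S_a,\qquad C_a=\sum_{b\text{ conflicts with }a}\xi_b,\qquad S_a=\sum_b\omega_{ab}\xi_b\in[0,2R].
$$
Call $a$ *present* if $\xi_a\ge\delta^2$, and *large* if $\xi_a\ge R^{-5}$. If $a$ is present and $b$ is any value of the same variable, stationarity gives
$$
\delta(S_b-S_a)\le C_b-C_a+2\delta^2. \tag{4}
$$
Take $b$ major, so that $C_b\le12mR^{-8}$. Then (4) gives $C_a<R^{-5}$. Hence no present value conflicts with a large one. In particular, every selection $\sigma$ of large values is a solution in $\mathcal S$. Fix such a $\sigma$.

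*Claim.* Let $a,b$ be values of one variable. If $a$ is present and $b$ conflicts with no present value, then $b$ is not an advance of $a$.

Suppose that it is. Both $a$ and $b$ are compatible with all large values of the other variables. For such a value $c$, the difference $\omega_{bc}-\omega_{ac}$ therefore depends only on the variable of $c$. These differences, one for each variable, sum to at least $1$. The large values of each variable have total mass within $4R^{-4}$ of $1$, and all other values together have mass at most $mR^{-5}$. Thus $S_b-S_a\ge\frac12$. This contradicts (4), because $C_b\le m\delta^2$, and proves the claim.

Apply the claim with $b=\sigma_u$, for a variable $u$. It shows that a present value of $u$ either is an advance of $\sigma_u$ or has the same stamp. In the second case it also has the same output if $u$ is a cell, by (b3).

Suppose that some $v$ is enabled in $\sigma$, and let $b$ be the advance of $\sigma_v$. By (3), the variables $u$ sharing a constraint with $v$ are not enabled. So their present values agree with $\sigma_u$ in stamp and output. Compatibility with $b$ depends on nothing else, because a cell that has just advanced is later than its neighbors. Hence $b$ conflicts with no present value, contrary to the claim.

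So nothing is enabled in $\sigma$. By (c1), every large value of cell $1$ lies in $I_w$, which proves (a3). ∎

### 5.2 Proof of Theorem 1

Apply Proposition 1 to a PSPACE-complete language. In this subsection and in Section 5.4, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $m$, uniformly in time, and $m$ is sufficiently large. Put
$$
\epsilon=\eta^3,\qquad \alpha=\frac6{1-\epsilon},\qquad\kappa=\alpha\epsilon=\alpha-6 .
$$

#### 5.2.1 The data

We use unit vectors $u_e$ indexed by $E=\{0,0',s,\top,\bot\}\cup[m]$. Their inner products $\Gamma$ are listed below, where $a\ne b$ lie in $[m]$ and $e\in\{\top,\bot\}$. With every third vector, $u_{0'}$ has the same inner product as $u_0$.
$$
\begin{aligned}
&\Gamma_{00'}=\kappa,&&\Gamma_{ab}=-\kappa Q_{ab},&&\Gamma_{a0}=\kappa\epsilon/2,\\
&\Gamma_{\top\bot}=-\epsilon,&&\Gamma_{ea}=\kappa\epsilon^3\,\mathbb 1(a\in I_e),&&\Gamma_{e0}=-\kappa\epsilon^4/4,\\
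&\Gamma_{s0}=\epsilon,&&\Gamma_{sa}=\epsilon^2\xi^\circ_a,&&\Gamma_{se}=0 .
\end{aligned}
$$

Such vectors can be computed with rational coordinates in polynomial time. Give each pair $\{e,e'\}$ its own coordinate, in which $u_e$ has the entry $1/(2|E|)$ and $u_{e'}$ has the entry $2|E|\Gamma_{ee'}$. Each squared norm then falls short of $1$ by a positive rational $j/k=jk/k^2$. The binary expansion writes $jk$ as a sum of polynomially many squares, so coordinates private to $u_e$ make up the difference.

Let $v_1,v_2$ be two further coordinate vectors, and let $v=(7u_s+24v_1)/25$. The data consist of the following $n=2m+14$ points:

- the *hub*, four copies of the origin;
- two copies of $u_e$ for each $e\in\{0,0'\}\cup[m]$;
- the two *answer points* $u_\top$ and $u_\bot$;
- the *seed*, the four points $u_s\pm\rho_1v\pm r_1v_2$.

Here $B=200m$, $r_1=3^{-B}$ and $\rho_1=k_1r_1^2$, where $k_1>0$ is a rational of polynomial length with
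$$
|\log(k_1^2/2)-3^{1-B}|\le9^{-B}.
$$
We take $x_1$ to be a hub point and $x_2=u_\top$.

Coincident points stay coincident. We call the points outside the hub *leaves*, and the leaves with a common index $e$ a *group*. Different groups start at distance about $\sqrt2$ from each other.

#### 5.2.2 The first contact

**Lemma 1.** *Only the seed moves during the first $B-1$ iterations. In iteration $B$, exactly two seed points are joined to the hub, with a common weight $f$ satisfying $0<f\le2^{-3^{B-1}}$. After that iteration, the hub is at $\frac f2u_s+O(f^2)$, the seed points are at $u_s+O(f)$, and the other leaves have not moved.*

*Proof.* The leaves outside the seed are at distance exactly $1$ from the origin, so their weights with it are zero. While the seed is isolated, it remains a rectangle $u_s\pm\rho_tv\pm r_tv_2$, and (1) gives
$$
\rho_{t+1}=2\rho_t^3/D_t,\qquad r_{t+1}=2r_t^3/D_t,\qquad D_t=1-2(\rho_t^2+r_t^2).
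$$
Put $k_t=\rho_t/r_t^2$ and $\zeta_t=\log(k_t^2/2)$. Then $\zeta_{t+1}=3\zeta_t+2\log D_t$ and $\log D_t=O(9^{-B})$. Hence $\zeta_t=3^{t-B}+O(3^{-B})$ for $t\le B$.

The two seed points nearer to the origin have squared norm
$$
1-r_t^2\big(\tfrac{14}{25}k_t-1-k_t^2r_t^2\big).
$$
For $t<B$ we have $k_t<1.7$, so the bracket is negative. For $t=B$ we have $2.3<k_t<2.4$, so $r_B^2/4\le f\le r_B^2$.

The bound on $f$ follows from $2r_{t+1}\le(2r_t)^3$. The positions follow from (1), together with $\rho_B=O(f)$ and $r_B^3=O(f)$. ∎

#### 5.2.3 One-step estimates

Restart the time at $t=0$ after iteration $B$, and let a prime denote the next iterate. Let $c$ be the position of the hub. For a leaf $i$, write $u_i$ for the vector of its group, $n_i$ for the size of that group, and $u_i+z_i$ for its position. Put
$$
Z=\max\{\|c\|,\max_i\|z_i\|\},\qquad \ell_i=2\langle u_i,c-z_i\rangle .
$$
The weight between leaf $i$ and the hub is $g_i=(\ell_i-\|z_i-c\|^2)^+$. Thus $0\le g_i\le\ell_i^+$ and $g_i=\ell_i^++O(Z^2)$.

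While $Z\le1/10$, different groups are not joined, and (1) reads
$$
c'=c+\sum_jb_j(u_j+z_j-c),\qquad z_i'=\tilde z_i-\tilde b_i(u_i+\tilde z_i-c). \tag{5}
$$
Here $b_j=\frac{g_j}4(1+O(Z))$ and $\tilde b_i=\frac{4g_i}{n_i}(1+O(Z))$. Outside the seed, $\tilde z_i=z_i$. In the seed, $\tilde z_i$ is a convex combination of the four seed displacements.

Put $\tilde\ell_i=2\langle u_i,c-\tilde z_i\rangle$. Then (5) gives
$$
\ell_i'=\tilde\ell_i+\frac8{n_i}\ell_i^++\frac12\sum_j\langle u_i,u_j\rangle\ell_j^++O(Z^2),\qquad Z'\le Z+O(\max_jg_j), \tag{6}
$$
where the sum runs over all leaves. Without coupling between groups, a positive $\ell_i$ would be multiplied by $6$ in a group of two, and by $19/2$ at an answer point. In the seed, $\max|\ell_i|$ would be multiplied by at most $5$.

By symmetry, $\ell_{0'}=\ell_0$ at all times. Define the ratios
$$
X_a=\frac{\ell_a}{\epsilon\ell_0},\qquad \xi=X^+,\qquad Y_e=\frac{\ell_e}{\epsilon^4\ell_0}\quad(e=\top,\bot).
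$$
By Lemma 1, at time $0$ we have $\ell_0=\epsilon f+O(f^2)$, $Z=O(f)$, $\|X-\xi^\circ\|\le\epsilon^3$ and $|Y_e|\le\epsilon^3$.

#### 5.2.4 The computation

**Lemma 2.** *There is a time $t_*\le\epsilon^{-2}$ at which the following hold:*

- $0<\ell_w\le\epsilon$, $\ell_{\bar w}\le0$ *and* $Z=O(\ell_w)$;
- $|\ell_i|=O(\epsilon\ell_w)$ *for every leaf other than the answer points;*
- *the sum of all past weights $g_i$ with $i\ne w$, including $f$, is $O(\epsilon\ell_w)$.*

*Proof.* Call a time $t\le\epsilon^{-2}$ *regular* if $\ell_0>0$ and

- **(d1)** $\xi\in\mathcal K$;
- **(d2)** $X_a^-\le2\epsilon(\partial_aq(\xi))^-+\epsilon\eta$ for all $a$, and $Y_w^-\le2\epsilon A_w(\xi)^-+\epsilon\eta$;
- **(d3)** $Y_{\bar w}\le\epsilon^2$;
- **(d4)** $Y_w\le\epsilon^{-5}$.

Time $0$ is regular. We show that regularity ends before time $\epsilon^{-2}$, and that it ends through the failure of (d4) alone. Below, all times up to the current one are assumed regular.

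*Growth.* Let $\Lambda_s$ be the maximum of $|\ell_i|$ over the seed, and let $F$ be half the sum of $\ell_i^+$ over the seed. From (6),
$$
\begin{aligned}
\ell_0'&=(\alpha+O(\epsilon^3))\ell_0+\epsilon F+O(Z^2),\\
\Lambda_s'&\le5\Lambda_s+O(\epsilon\ell_0+Z^2),\\
Z'&\le Z+O(\Lambda_s+\ell_0/\epsilon).
\end{aligned}
$$
Induction, with summation of geometric series, gives
$$
6\ell_0\le\ell_0'\le\ell_0/\epsilon,\qquad\Lambda_s=O(5^tf+\epsilon\ell_0),\qquad Z=O(\ell_0/\epsilon). \tag{7}
$$
The quadratic errors are negligible in this induction. Indeed, Lemma 1 gives $\ell_0\le f\epsilon^{-t}\le\epsilon^{10}$, so that $Z^2=O(\epsilon^8\ell_0)$.

*Equations for the ratios.* Put $\theta=\epsilon F/(\alpha\ell_0+\epsilon F)\in[0,1)$ and $\beta=\ell_0/\ell_0'\in(0,\frac16]$. Insert the inner products $\Gamma$ into (6), and use $6/\alpha=1-\epsilon$ and $Q_{aa}=1$. This gives
$$
X'=(1-\theta)\big(\xi+\epsilon\nabla q(\xi)-X^-/\alpha\big)+\theta\xi^\circ+O(\epsilon^2), \tag{8}
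$$
$$
Y_e'=\beta\big(\tfrac{19}2Y_e^+-Y_e^-+\kappa A_e(\xi)-\tfrac\epsilon2Y_{\bar e}^++O(\epsilon^2)\big), \tag{9}
$$
where $\bar e$ is the other answer point.

Let $t_1=1000m$, so that $(5/6)^{t_1}\le\epsilon^2$. We have $\ell_0\ge6^t\epsilon f/2$. Hence, for $t\ge t_1$, (7) gives $5^tf=O(\epsilon\ell_0)$, $\theta=O(\epsilon^2)$ and $\beta\ge1/6.1$.

*Persistence of (d2) and (d3).* For $t\le t_1$, (8) gives $\xi=\xi^\circ+O(\epsilon)$. Therefore $\xi'-\xi=O(\epsilon)$ at all regular times. By (8) and (d2),
$$
(X_a')^-\le\tfrac16X_a^-+\epsilon(\partial_aq(\xi))^-+O(\epsilon^2)\le2\epsilon(\partial_aq(\xi'))^-+\epsilon\eta .
$$
The same calculation with (9) handles $Y_w^-$.

By (a2) and (9), $Y_{\bar w}'<0$. Since $A_w(\xi^\circ)=-\frac12$, we likewise have $Y_w'<0$ for $t\le t_1$.

*Ascent.* For $t\ge t_1$, (8) says that $\xi'=\xi+p+O(\epsilon^2)$, where
$$
p=\big(\xi+\epsilon\nabla q(\xi)-X^-/\alpha\big)^+-\xi .
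$$
Because $\xi_aX_a^-=0$, each $p_a$ lies between $0$ and $\epsilon\partial_aq(\xi)$. Therefore
$$
q(\xi')-q(\xi)\ge\|p\|^2/\epsilon-O(\epsilon^2).
$$
Suppose that $\xi$ is not $\eta$-stationary. If $\partial_aq>\eta$ for some $a$, then (d2) gives $p_a\ge\frac56\epsilon\eta$. Otherwise $\xi_a\partial_aq<-\eta$ for some $a$, and then
$$
|p_a|=\min\{\xi_a,\epsilon|\partial_aq|\}\ge\epsilon\eta/2 .
$$
In both cases $q$ increases by at least $\epsilon\eta^2/5$, since $\epsilon=\eta^3$.

So within $O(1/(\epsilon\eta^2))$ regular steps after $t_1$, the point $\xi$ is $\eta$-stationary. At that time $A_w\ge\frac14$ by (a3), and (d2) and (9) give $Y_w'\ge\epsilon/8$. During the next $2000m$ steps, $\xi$ moves by $O(\epsilon)$, so $A_w\ge\frac18$. By (9), $Y_w$ then grows by a factor of at least $3/2$ per step. This violates (d4) within those steps.

*Persistence of (d1).* Up to the failure of (d4), $q$ can decrease only in the first $t_1$ steps and in the last $2000m+1$ steps. It loses $O(\epsilon)$ in total. Hence the polygonal path from $\xi^\circ$ through the iterates satisfies $q\ge q(\xi^\circ)-O(\epsilon)$, and it stays in $\mathcal K$.

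Let $t_*$ be the first time at which (d4) fails. We have shown that $t_1<t_*<\epsilon^{-2}$. At that time $\ell_0/\epsilon\le\ell_w\le2\ell_0/\epsilon$, by (9). The assertions now follow from (7), (d1), (d2) and $Y_{\bar w}<0$, by summing geometric series once more. ∎

#### 5.2.5 Formation of the cluster

**Lemma 3.** *The hub and the answer point $w$ have the same limit. The answer point $\bar w$ ends at distance more than $1$ from that limit.*

*Proof.* Let $P$ be the orthogonal projection onto $u_w^\perp$. Put
$$
\Delta=\max\{\|Pc\|,\|Pz_w\|,\max_{i\neq w}\|z_i\|\},\qquad\Lambda=\max_{i\ne w,\bar w}|\ell_i| .
$$
In (5), the contact between the hub and $w$ replaces $Pc$ and $Pz_w$ by convex combinations of these two vectors. Hence
$$
\Delta'\le\Delta+O\big(\max_{i\ne w}g_i\big), \tag{10}
$$
with no quadratic error. By Lemmas 1 and 2, at time $t_*$ we have
$$
Z=O(\ell_w),\qquad\Delta=O(\epsilon\ell_w),\qquad\Lambda=O(\epsilon\ell_w),\qquad\ell_{\bar w}\le0 . \tag{11}
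$$

We show that (11) persists as long as $\ell_w\le\epsilon^{1/4}$. First, (6) gives $9\ell_w\le\ell_w'\le10\ell_w$. Next, for $i\ne w$, the term $j=w$ in (5) contributes
$$
2b_w\big(\langle u_i,u_w\rangle(1+O(Z))+O(\Delta)\big) \tag{12}
$$
to $\ell_i'$.

For $i=\bar w$, (12) is at most $-\epsilon\ell_w/4$, because $\Gamma_{\top\bot}=-\epsilon$. The other leaves contribute only $O(\Lambda(\epsilon^4+Z))$. Thus $\ell_{\bar w}'\le0$.

For the remaining leaves, (12) is $O(\epsilon\ell_w)$, since $\Delta\le\epsilon$. All their other terms in (5) involve weights of at most $\Lambda$. This gives $\Lambda'\le7\Lambda+O(\epsilon\ell_w)$. As $7<9$, this inequality, (6) and (10) preserve (11).

Now consider the first time at which $\ell_w>\epsilon^{1/4}$. The contact with $w$ has increased $\langle u_w,c\rangle$ whenever it was present, and in the last step by at least $\ell_w/41$. All other contacts together have changed this quantity by $O(\epsilon\ell_w)$.

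So every point of the segment from the hub to leaf $w$ has the form $a u_w+O(\epsilon)$, with $\epsilon^{1/4}/50\le a\le2$. Every point in the convex hull of another group $e$ has the form $u_e+O(\epsilon)$. The squared distance between two such points is
$$
1+a^2+O(\epsilon)>1 .
$$
The hulls of two different groups are also more than $1$ apart.

Points that interact only among themselves remain in their convex hull, so these sets never interact again. The hub and leaf $w$ are joined. By Cheng's theorem (Section 3.1), they converge to one point of their segment. ∎

By Lemma 3, $x_1$ and $x_2=u_\top$ have the same limit if and only if $w=\top$. The data were computed in polynomial time, so SAME-CLUSTER is PSPACE-hard.

Finally, at time $t_*$ we have $\ell_w\le2f\epsilon^{-\epsilon^{-2}-1}$, and afterwards $\ell_w$ grows by a factor of at most $10$ per step. By the bound on $f$, more than $2^m$ iterations pass before $\ell_w$ exceeds $\epsilon^{1/4}$. Until then $Z=O(\epsilon^{1/4})$. This completes the proof of Theorem 1. ∎

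### 5.3 Proof of Theorem 2

We construct $G(u)\propto\psi(\|u\|)$. The first iteration will collapse an open set onto a one-parameter family of shapes. The second will send that family into the stable curve of an unstable fixed point.

**The stable curve.** Consider three collinear points $0$, $r$ and $r+1-s$, with $r,s$ small. Give the first pair the weight $\gamma$, the second pair the weight $g=1-(1-s)^2$, and the outer pair the weight $0$. One iteration moves the points to
$$
\frac{\gamma r}{1+\gamma},\qquad\frac{r+g(r+1-s)}{1+\gamma+g},\qquad r+\frac{1-s}{1+g}. \tag{13}
$$
This defines an analytic map $(r,s,\gamma)\mapsto(r',s')$.

For $\gamma=1$ the map fixes the origin, with linear part $(r,s)\mapsto(s,4s-r/2)$. The eigenvalues are $\lambda=2-\sqrt{7/2}\approx0.129$ and $4-\lambda>1$. By the stable manifold theorem for analytic maps, there is an invariant analytic curve
$$
s=\chi(r)=\lambda r+O(r^2),
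$$
on which $r'=\lambda r+O(r^2)$. For small $r>0$ we have $0<\chi(r)<r$, so the outer points are more than $1$ apart. Fix a sufficiently small $r_0>0$.

**The first iteration.** Let $a,b>0$ satisfy $a^2+b^2=1$. Suppose that the pairs $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ of a configuration in $\mathbb R^d$ have the weights $a$, $b$ and $0$. Whatever the positions are, the new points satisfy
$$
(1+a+b)y_2'=a(1+a)y_1'+b(1+b)y_3' .
$$
Thus they are collinear, and
$$
y_2'-y_1'=\theta(y_3'-y_1'),\qquad\theta=\frac{b(1+b)}{1+a+b}.
$$
In the coordinates above, the new configuration lies on the line $s=1+r-r/\theta$. Choose $b=(2+o(1))r_0$ so that this line passes through $(r_0,\chi(r_0))$. Here $o(1)$ refers to $r_0\to0$.

**The second iteration.** Apply (13) to the point of this line with first coordinate $r$, and put $H(r,\gamma)=s'-\chi(r')$. Invariance of the curve gives $H(r_0,1)=0$. At $(r_0,1)$, differentiation of (13) gives
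$$
\partial_rH=-\frac{4-\lambda+o(1)}{r_0},\qquad\partial_\gamma H=-\frac{r_0}4\big(1-2\lambda^2+o(1)\big).
$$
Both derivatives are negative. By the implicit function theorem, near $r_0$ there is an analytic, strictly decreasing function $\gamma(r)$ with $\gamma(r_0)=1$ and $H(r,\gamma(r))=0$.

Choose $\iota>0$ so small that, for $r\in[r_0,r_0+\iota]$, we have $\gamma(r)>a$, $0<s<r_0/2$ and $0<r'<r_0$.

**The kernel.** Define
$$
\psi(r)=\begin{cases}1&\text{on }[0,r_0],\\ \gamma(r)&\text{on }[r_0,r_0+\iota],\\ a&\text{on }[0.4,0.6],\\ b&\text{on }[0.7,0.8],\\ (1-r^2)^+&\text{on }[1-r_0/2,\infty),\end{cases}
$$
and interpolate linearly in between. Since $r_0<b<a$, the function $\psi$ is non-increasing. It is Lipschitz, and each of its pieces extends analytically beyond its endpoints. Hence $K(u)\propto\int_{\|u\|}^\infty r\psi(r)\,dr$ satisfies Assumption 1.

Consider the configurations satisfying
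$$
0.4<\|x_2-x_1\|<0.6,\qquad 0.7<\|x_3-x_2\|<0.8,\qquad\|x_3-x_1\|>1,
$$
$$
r_0<\theta\Big\|\frac{x_2-x_1}{1+a}+\frac{x_3-x_2}{1+b}\Big\|<r_0+\iota .
$$
They form an open set, which contains collinear configurations with gaps $1/2$ and $3/4+o(1)$.

The last norm equals $\|y_3'-y_1'\|$. So after two iterations, each of these configurations lies on the stable curve, with $0<r<r_0$. From then on, BMS is (13) with $\gamma=1$. Thus $r_t=\Theta(\lambda^t)$ and $s_t\to0$, and each point moves by $O(r_t)$ per step. The theorem follows. ∎

### 5.4 Proof of Theorem 3

Take the output of Proposition 1, and put $\gamma=\eta^2$ and $\mu=\eta^3$. Write $z^2$ for the coordinatewise square. Define the quartic polynomials
$$
\Phi(z)=q(z^2)+\gamma\sum_az_a,\qquad p(y)=\mu^9\Phi(y/\mu^2)=\sum_{|\alpha|\le4}c_\alpha y^\alpha ,
$$
where $\alpha$ is a multi-index. Note that $c_\alpha=O(\mu)$.

**A cubature rule.** The first eight moments of a standard normal variable form an interior point of the convex hull of $\{(x,\dots,x^8)\mid x\in\mathbb R\}$. Otherwise a non-zero, non-negative polynomial would have mean zero. So some finite distribution $\nu^{(1)}$ with rational nodes and weights has these moments.

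Suppose that a distribution $\nu^{(j)}$ on $\mathbb R^j$ matches the standard Gaussian moments up to degree $8$. Then $\nu^{(j)}\times\nu^{(1)}$ does so on $\mathbb R^{j+1}$. Let $\nu^{(j+1)}$ be a basic feasible solution of the moment equations on the support of this product.

By linear programming, we obtain in polynomial time a rule on $\mathbb R^m$ with polynomially many nodes $x_i$ and rational weights $\nu_i>0$. The coordinates of the nodes come from a fixed finite set.

**The data.** Let $\mathrm{He}_\alpha$ be the Hermite polynomials. They satisfy
$$
e^{\langle x,y\rangle-\|y\|^2/2}=\sum_\alpha\mathrm{He}_\alpha(x)\,y^\alpha/\alpha!,
$$
and they are orthogonal under the Gaussian law, with squared norms $\alpha!$. Put
$$
\tilde\nu_i=\nu_i\Big(1+\sum_\alpha c_\alpha\mathrm{He}_\alpha(x_i)\Big)=\nu_i(1+O(\mu))>0 .
$$
Fix an integer $C\ge3+\max_i\|x_i\|^2$. Compute rationals $h_i$ with
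$$
e^{(C-\|x_i\|^2-h_i^2)/2}=\tilde\nu_i(1+O(\mu^{10})).
$$
The data are the points $(x_i,\pm h_i)\in\mathbb R^{m+1}$, and the initial estimate is $(\mu^2\xi^\circ,0)$.

By symmetry, the last coordinate of the estimate stays $0$. On that hyperplane, the density estimate is proportional to
$$
\mathcal P(y)=\sum_i\tilde\nu_i(1+O(\mu^{10}))\,e^{\langle x_i,y\rangle-\|y\|^2/2}.
$$
The rule is exact up to degree $8$. So, for $\|y\|=O(\mu^2)$, Taylor's theorem gives
$$
\mathcal P=1+p+O(\mu^{10}),\qquad\nabla\mathcal P=\nabla p+O(\mu^8).
$$

**The iteration.** Gaussian MS is the map $y\mapsto y+\nabla\mathcal P/\mathcal P$. In the variable $z=y/\mu^2$ it reads
$$
z_a'=z_a+\mu^5\big(2z_a\,\partial_aq(z^2)+\gamma+O(\mu)\big). \tag{14}
$$
We claim that $z\ge0$ and $z^2\in\mathcal K$ at all times. Equation (14) preserves $z\ge0$, because $\gamma$ dominates the error. Since $\mathcal P$ does not decrease, $\Phi(z')\ge\Phi(\xi^\circ)-O(\mu)$. Hence $q\ge q(\xi^\circ)-O(\gamma)$ on the short segment from $z^2$ to $(z')^2$. This proves the claim by induction.

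The iterates converge [8]. At the limit the bracket in (14) vanishes, so $-\gamma\le z_a\partial_aq(z^2)<0$ for every $a$. Thus $z^2$ is $\eta$-stationary.

By (a2) and (a3), $A_\top(z^2)\ge\frac14$ if the word is in the language, and $A_\top(z^2)\le-\frac14$ otherwise. An approximation of the limit to within $\mu^3=2^{-360m}$ distinguishes the two cases. ∎

## 6 Conclusion

We have shown that BMS with the biweight kernel can carry out an arbitrary polynomial-space computation before it selects its clusters. We have also shown that the smoothness assumptions of [4] do not make stable limits generic. Table 1 places these results next to the known bound.

**Table 1.** Behavior of the algorithms for different kernels.

| Algorithm | Kernel | Result | Source |
|---|---|---|---|
| BMS | Epanechnikov | clusters computable in polynomial time | [9], [10] |
| BMS | biweight | clusters PSPACE-hard | Theorem 1 |
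| BMS | kernel of Section 5.3 | unstable limit and linear rate on an open set | Theorem 2 |
| MS | Gaussian | limit PSPACE-hard to approximate | Theorem 3 |

The hardness results are worst-case statements. They use growing dimension together with exact distances or symmetries, so they are consistent with the speed observed on ordinary data. We have not determined the complexity in fixed dimension, or for the triweight and quadweight kernels. The kernel of Theorem 2 is specially designed, and the conjecture of [4] for the biweight kernel itself is not settled here.
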